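# Generalized additive utility without lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A utility function that is a sum of terms over overlapping sets of attributes is usually justified by conditions on preferences between lotteries. We determine when a ranking of *sure outcomes* has such a utility function, for every collection of proper subsets of the attributes. We assume that the domains are connected and locally connected, that the ranking has a continuous numerical index, and that in no context is the agent indifferent over an open set of values of one attribute.

Under these assumptions the utility function exists exactly when no lottery stochastically dominates another with the same marginals on the given sets. This condition mentions only the ranking, but it amounts to infinitely many axioms. Our main theorem is that finitely many axioms suffice if and only if the decomposition entails a conditional additive independence. When it does, we give one axiom whose size is optimal within a factor of three. When it does not, no first-order sentence suffices, even for smooth increasing rankings on a cube.

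## 1 Introduction

Bacchus and Grove [BG95] studied utility functions of the form

$$u(x)=\sum_j f_j(x_{Z_j}),$$

where the sets of attributes $Z_j$ may overlap. They gave two justifications for this form. *Conditional additive independence* (CA-independence) yields sums over the cliques of a graph. *Generalized additive independence* (GAI), which goes back to Fishburn [Fis67], yields arbitrary sums. Their example $f(x,y)+g(y,z)+h(x,z)$ separates the two, since it entails no CA-independence. They expected GAI to be hard to recognize directly, and CA-independence to keep its importance for that reason.

Both notions concern preferences between lotteries. But the same sums are used to rank outcomes when there is no uncertainty, and then the only data are comparisons of sure outcomes. What must these comparisons satisfy for the model to be correct?

For disjoint sets $Z_j$ this is the classical problem of conjoint measurement [KLST71]. On finite domains the answer is an infinite list of *cancellation conditions* [Sco64], which cannot be cut down to a finite one [SS58, Tit72]. On connected domains Debreu [Deb60] showed that the first few conditions imply the rest. This is what makes the additive model testable by a few kinds of simple question.

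We settle the corresponding problem for overlapping sets. Our standing assumption, called *regularity*, is the one in the abstract. It covers all continuous strictly monotone rankings on products of intervals, and it also permits preference reversals. We prove the following.

- The cancellation conditions characterize the model for every collection of proper subsets. No Archimedean axiom is needed, and the utility function is automatically continuous (Theorem 3.4).
- If some two attributes never occur in the same term, a single cancellation condition is enough. Its size depends on the size of the terms and not on the number of attributes. For the cliques of any incomplete graph it involves four comparisons (Theorem 3.6).
- If every two attributes occur in a common term, no finite set of first-order axioms is enough. Such axioms cannot even separate the smooth increasing rankings that have a pairwise decomposition from those that have no decomposition at all (Theorem 3.8).

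Thus the line that Bacchus and Grove drew between their two notions is exactly the line between the models that have a theorem like Debreu's and those that do not.

The closest earlier work is that of Qin and Rommeswinkel [QR17]. They axiomatize $f(x,z)+g(y,z)$ under certainty, together with sums over a star and over a path. Root and Sadler [RS26] treat a star-shaped form that arises in network games. All these forms entail a CA-independence. Fishburn [Fis72] treats interaction terms on finite sets. Engel and Wellman [EW10] obtain clique decompositions without lotteries, but they start from a cardinal measure of strength of preference. For additive models on general infinite sets, cancellation has been combined with an Archimedean condition [Jaf74] or with non-real utility values [Nar74]. We know of no earlier theorem of Debreu's kind, or impossibility result, for the pairwise models on connected domains. These models are of particular practical interest [GL16].

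Section 2 gives the definitions and the known facts that we use. Section 3 contains our results, and Section 4 describes what remains open.

## 2 Preliminaries

**Notation:** The set of attributes is $V=\{1,\dots,n\}$. Attribute $i$ has a topological space $D_i$ as its domain, and the set of outcomes is $S=\prod_i D_i$. An *$i$-line* is a set of outcomes obtained by fixing every attribute except $i$.

A *ranking* $\succeq$ is a complete and transitive relation on $S$. An *index* for it is a function $r:S\to\mathbb R$ such that $x\succeq y$ iff $r(x)\ge r(y)$. Once an index is fixed, we write $I=r(S)$ and call the elements of $I$ *levels*. Every other index is $\phi\circ r$ for a strictly increasing $\phi:I\to\mathbb R$.

**Definition 2.1:** A ranking is *regular* if every domain is connected and locally connected, and the ranking has a continuous index that is not constant on any nonempty open subset of any line. A ranking on $[0,1]^n$ is *smooth and increasing* if it has a $C^\infty$ index whose first partial derivatives are all positive. ∎

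Smooth increasing rankings are regular. So is the ranking on $\mathbb R^n$ with index $-\sum_{i<j}(x_i-x_j)^2$, in which the preferred direction of each attribute depends on the others. For a regular ranking we always take $r$ to be continuous, so that $I$ is an interval.

**Definition 2.2:** A *structure* $\mathcal Z$ is a collection of proper subsets of $V$ whose union is $V$. A function *decomposes over* $\mathcal Z$ if it has the form $\sum_{Z\in\mathcal Z}f_Z(x_Z)$. A *representation* of a ranking over $\mathcal Z$ is an index that decomposes over $\mathcal Z$. A set $E\subseteq V$ is *excluded* if no member of $\mathcal Z$ contains it. ∎

The set $V$ is always excluded. By Proposition 2.11 of [BG95], a pair $\{a,b\}$ is excluded exactly when every utility function that decomposes over $\mathcal Z$ makes $a$ and $b$ CA-independent given the other attributes.

**Example 2.3:** If $\mathcal Z$ consists of the cliques of an incomplete graph, the minimal excluded sets are the missing edges. If $n\ge3$ and $\mathcal Z$ consists of all pairs, the minimal excluded sets are the triples. We call the latter the *pairwise* structure. ∎

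An *$E$-cube* is specified by an outcome $x$, its *base*, and a value $y_i\in D_i$ for each $i\in E$. For $T\subseteq E$, the vertex $x[T]$ is obtained from $x$ by substituting $y_i$ for $x_i$ at every $i\in T$. The *alternating sum* of a function $f$ on the cube is

$$\sum_{T\subseteq E}(-1)^{|T|}f(x[T]).$$

The next fact is the usual Möbius inversion.

**Proposition 2.4:** *If $f$ decomposes over $\mathcal Z$, its alternating sums vanish on all $E$-cubes with $E$ excluded. Conversely, if they vanish for every minimal excluded $E$, then $f$ decomposes over $\mathcal Z$, with continuous terms if $f$ is continuous.*

**Proof:** Each term of a decomposition ignores some attribute of $E$, so its alternating sum is zero. For the converse, fix an outcome $o$ and write $f=\sum_{A\subseteq V}f_A$, where

$$f_A(x_A)=\sum_{T\subseteq A}(-1)^{|A-T|}f(x_T,o_{V-T}).$$

If $A$ contains a minimal excluded set $E$, then $f_A$ is a signed sum of alternating sums on $E$-cubes, and so is zero. Every other $A$ lies in a member of $\mathcal Z$. ∎

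**Definition 2.5:** Two lists of outcomes $x^1,\dots,x^\ell$ and $y^1,\dots,y^\ell$ are *balanced* if, for every $Z\in\mathcal Z$, their projections on $Z$ are equal as multisets. The *cancellation condition* $C_m$ says that there are no balanced lists of length at most $m$ with $x^j\succeq y^j$ for all $j$ and $x^j\succ y^j$ for some $j$. ∎

A representation has the same total on two balanced lists, so every $C_m$ is necessary. If $E$ is excluded, the even and odd vertices of an $E$-cube form balanced lists. Concatenating balanced lists gives balanced lists.

We use two known results. The first is the linear programming argument of [Sco64, Fis72].

**Proposition 2.6:** *If every $C_m$ holds and $F\subseteq S$ is finite, then some function that decomposes over $\mathcal Z$ is an index for the restriction of $\succeq$ to $F$.*

**Proof:** The comparisons within $F$ give finitely many weak and strict homogeneous inequalities, with integer coefficients, in the unknowns $f_Z(x_Z)$. Suppose that they have no solution. By Motzkin's transposition theorem, some nonnegative integer combination of them, using at least one strict inequality, cancels identically. This violates some $C_m$. ∎

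The second is Debreu's two-attribute theorem [Deb60]; see [Wak89, Chapter III] for the version without separability. Its usual hypotheses, independence and double cancellation, are instances of $C_3$.

**Proposition 2.7:** *Suppose that a ranking on a product of two connected spaces has a continuous index that is constant on no line, and satisfies $C_3$ for the structure $\{\{1\},\{2\}\}$. Then it has a continuous index $f(x_1)+g(x_2)$. Any two such indices differ by a positive affine transformation.*

## 3 Ordinal Generalized Additive Independence

GAI requires indifference between lotteries that have the same marginals. A ranking of sure outcomes does not determine indifference between lotteries, but it does determine dominance. Say that $p$ *dominates* $q$ if $p\{x:x\succeq z\}\ge q\{x:x\succeq z\}$ for every outcome $z$, with strict inequality for some $z$.

**Definition 3.1:** A ranking satisfies *ordinal GAI* for $\mathcal Z$ if no finitely supported lottery dominates another that has the same marginal on every $Z\in\mathcal Z$. ∎

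We first show that this is enough for a representation. Proposition 2.6 supplies solutions on finite sets. A limit of these solutions might be infinite, or have jumps, or be flat across different levels. We rule out all three by finding, at every level, a cube that has just one vertex on one side of that level.

**Lemma 3.2:** *Let $r$ be continuous on a product $B$ of connected spaces, and constant on no $i$-line of $B$. If $r$ takes values both above and below $t$ on $B$, then it does so on a single $i$-line of $B$.*

**Proof:** Project $\{r>t\}$ and $\{r<t\}$ onto the attributes other than $i$. The projections are open and nonempty. They cover a connected space, because no $i$-line is constant. Hence they meet. ∎

**Lemma 3.3:** *Let the ranking be regular, let $E\subseteq V$ and $\delta>0$, and let $t$ be a level that is not the minimum of $I$.*

1. *There is an $E$-cube whose base has level $t$ and whose other vertices have levels in $(t-\delta,t)$.*
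2. *If $t$ is not the maximum of $I$, there is an $E$-cube whose base has level above $t$ and whose other vertices have levels in $(t-\delta,t)$.*

*The same statements hold with the order of the levels reversed.*

**Proof:** Suppose first that $t$ is interior to $I$. Call an outcome a *threshold point* if it lies in the closures of both $\{r>t\}$ and $\{r<t\}$. Such a point has level $t$.

Let $B$ be a product of connected open sets on which $r$ takes values above and below $t$, and let $i$ be any attribute. By regularity and Lemma 3.2, some $i$-line $L$ of $B$ also takes values above and below $t$. Regularity makes $\{r\ne t\}$ dense in $L$. So the closures in $L$ of $\{r>t\}$ and $\{r<t\}$ cover $L$, and they meet because $L$ is connected.

Taking $B=S$ shows that threshold points exist. Taking $B$ small shows:

> (∗) For each $i$, every neighborhood of a threshold point contains a threshold point $x'$ and a point $x''$ on the same $i$-line with $r(x'')<t$.

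We now build the cube one attribute at a time, starting from a single threshold point. Suppose that we have an $E'$-cube whose base $x$ is a threshold point and whose other vertices have levels in $(t-\delta,t)$. Keep its values $y_j$, $j\in E'$, fixed. By continuity, $x$ has a neighborhood $U$ on which $r>t-\delta$, and such that moving the base within $U$ keeps the levels of the other vertices in $(t-\delta,t)$.

For $i\in E-E'$, choose $x',x''\in U$ by (∗). Take $x'$ as the new base and put $y_i=x''_i$. The resulting $(E'\cup\{i\})$-cube consists of the $E'$-cubes based at $x'$ and at $x''$, so it has the same property. This proves part 1. For part 2, move the final base to a nearby point of $\{r>t\}$.

If $t$ is the maximum of $I$, let "threshold point" mean any outcome of level $t$. Then (∗) follows directly from regularity, and the same induction proves part 1. The reversed statements follow by using $-r$. ∎

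**Theorem 3.4:** *For a regular ranking and any structure $\mathcal Z$, the following are equivalent:*

1. *The ranking has a representation over $\mathcal Z$.*
2. *It satisfies ordinal GAI for $\mathcal Z$.*
3. *It satisfies every $C_m$.*

*Every representation is continuous. Two representations that agree on a nondegenerate interval of levels agree everywhere.*

**Proof:** A representation has equal expectations under lotteries with the same marginals, and a strictly larger expectation under a dominating lottery. So 1 implies 2. If two lists violate $C_m$, the uniform lottery on the first dominates the uniform lottery on the second. So 2 implies 3.

Assume 3, and fix two outcomes with levels $t_0<t_1$. For each finite $F$ containing them, take a function $u_F$ from Proposition 2.6, normalized to have the values $0$ and $1$ at these outcomes. Order the sets $F$ by inclusion. By compactness of $[-\infty,\infty]^S$, a subnet of $(u_F)$ converges pointwise to some $u$.

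Since $x\succeq y$ implies $u(x)\ge u(y)$, we have $u=\phi\circ r$ for a nondecreasing $\phi:I\to[-\infty,\infty]$, with $\phi(t_0)=0$ and $\phi(t_1)=1$.

Fix an excluded set $E$. Every $u_F$ has alternating sum zero on every $E$-cube. So if $u$ is finite at all vertices other than the base $x$, it is finite at $x$ too, and for every real $c$,

$$u(x)-c=\sum_{\emptyset\ne T\subseteq E}(-1)^{|T|+1}\bigl(u(x[T])-c\bigr). \tag{1}$$

*The function $\phi$ is finite.* Suppose that it takes the value $+\infty$. Let $t\ge t_1$ be the supremum of the levels at which it is finite. Then $t\in I$, and $\phi$ is finite on $(t_0,t)$. Part 1 of Lemma 3.3 shows that $\phi(t)$ is finite, so $t$ is not the maximum of $I$. Part 2 then gives a level above $t$ at which $\phi$ is finite, a contradiction. The reversed lemma rules out $-\infty$.

*The function $\phi$ is continuous.* Let $t$ be a level other than the minimum, and let $c$ be the left limit of $\phi$ at $t$. For either cube in Lemma 3.3, equation (1) gives

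$$|u(x)-c|\le 2^{|E|}\sup\{|\phi(s)-c| : s\in I,\ t-\delta<s<t\}.$$

The right side tends to zero with $\delta$. The first cube therefore shows that $\phi(t)=c$. If $t$ is interior, the second shows that the right limit at $t$ is also $c$. The reversed lemma handles a minimum level.

*The function $\phi$ is strictly increasing.* Suppose that it equals $c$ on a nondegenerate interval, and take a maximal such interval. This is closed in $I$ and is not all of $I$, so it has an endpoint $t$ interior to $I$. By symmetry we may assume that $t$ is the upper endpoint. Part 2 of the lemma and equation (1) give a level above $t$ at which $\phi=c$. Since $\phi$ is monotone, this contradicts maximality.

Thus $u$ is a continuous index. Being a finite pointwise limit of the $u_F$, it has vanishing alternating sums for all excluded sets. By Proposition 2.4 it is a representation.

The continuity argument used only monotonicity and (1), so it applies to every representation.

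Finally, the difference of two representations is $\psi\circ r$ with $\psi$ continuous, and it satisfies (1). Suppose that a maximal nondegenerate interval on which $\psi=0$ has an upper endpoint $t$ interior to $I$. Take the cube constructed for part 1 of the lemma, with $\delta$ small, and move its base over a small connected neighborhood. The base is a threshold point, so its level runs through an interval around $t$. The other vertices stay where $\psi=0$. By (1), $\psi$ vanishes near $t$, contradicting maximality. Lower endpoints are symmetric, so $\psi=0$ on $I$. ∎

The proof needs Lemma 3.3 for only one excluded set $E$. So the equivalence of 1–3 also holds when the attributes outside $E$ have arbitrary domains, including finite ones, under the following conditions. The set $I$ is an interval; $r$ satisfies Definition 2.1 on each slice in which only $E$ varies; and every level has a neighborhood in $I$ that lies within the range of one slice.

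Some condition on lines is necessary, however.

**Example 3.5:** Take the pairwise structure and the index $r=x_1e^{x_2+x_3}$ on $[0,1]^3$. Consider the function that equals $\log x_1+x_2+x_3$ when $x_1>0$ and $-M$ when $x_1=0$. It decomposes over pairs, and for large $M$ it is an index on any given finite set. So every $C_m$ holds.

Suppose that $\phi\circ r$ were a representation. Cubes with one face in $\{x_1=0\}$ show that the increasing function $s\mapsto\phi(e^s)$ has vanishing second differences for $s\le0$ and small steps. It is therefore affine there, and so unbounded below. This contradicts $\phi(e^s)>\phi(0)$. ∎

### 3.1 Structures with a CA-independence

We next show that one excluded pair reduces the whole list of axioms to a single one. The pair provides a cardinal scale, and this scale can then be used to test every other excluded set. The first half of the argument produces the form $f(x,z)+g(y,z)$ axiomatized in [QR17]. Its comparison of two squares is the tradeoff technique of [Wak89].

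Given an excluded pair $\{a,b\}$, a *plane* is a set of outcomes in which only $a$ and $b$ vary. A *square* is an $\{a,b\}$-cube. Its two *diagonals* are its even and its odd vertices, and they form balanced lists. The hypotheses below are weaker than regularity.

**Theorem 3.6:** *Let $\{a,b\}$ be excluded, and let $k$ be the largest size of a minimal excluded set. Suppose that the domains are connected, and that the ranking has a continuous index that is constant on no $a$-line and no $b$-line. Then the ranking has a representation over $\mathcal Z$ if and only if it satisfies $C_m$ with*

$$m=3\cdot2^{k-1}-2.$$

*In that case it has a continuous representation, and any two continuous indices that are additive on every plane differ by a positive affine transformation.*

**Proof:** Only sufficiency and uniqueness need proof. Note that $m\ge4$.

*A scale for each plane.* Two lists in a plane that have the same projections on $a$ and on $b$ are balanced for $\mathcal Z$. So Proposition 2.7 applies to each plane $P$. It gives a strictly increasing function $\phi_P$ on the interval $I_P=r(P)$ such that $\phi_P\circ r=f(x_a)+g(x_b)$ on $P$. The range of $\phi_P$ is an interval, so $\phi_P$ is continuous.

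Call an interval $W\subseteq I_P$ a *window* of $P$ if it has the following property. Whenever $p,q,p',q'\in W$ satisfy

$$\phi_P(p)+\phi_P(q)=\phi_P(p')+\phi_P(q'),$$

some square in $P$ has levels $p,q$ on one diagonal and $p',q'$ on the other.

Every $t\in I_P$ has a neighborhood in $I_P$ that is a window. To see this, choose nondegenerate compact intervals $F$ and $G$ in the ranges of $f$ and $g$, such that $F+G$ is a neighborhood of $\phi_P(t)$ in $\phi_P(I_P)$. Choose $W$ so that $\phi_P(W)$ lies in $F+G$ and is shorter than both $F$ and $G$. Two pairs in $\phi_P(W)$ with equal sums can be written as $\{\sigma,\sigma+\alpha+\beta\}$ and $\{\sigma+\alpha,\sigma+\beta\}$, with $\alpha,\beta\ge0$. By the choice of $W$, we can write $\sigma=\xi+\eta$ with $\xi,\xi+\alpha\in F$ and $\eta,\eta+\beta\in G$. This gives the square.

*The scales agree.* Suppose that $I_P\cap I_Q$ is nondegenerate, and let $p,q$ lie in a common window of $P$ and $Q$. Let $\mu$ and $\nu$ be their midpoints in the scales $\phi_P$ and $\phi_Q$. There is a square in $P$ with diagonal levels $(\mu,\mu)$ and $(p,q)$, and a square in $Q$ with diagonal levels $(p,q)$ and $(\nu,\nu)$. Together they give balanced lists with levels

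$$(\mu,\mu,p,q)\qquad\text{and}\qquad(\nu,\nu,p,q).$$

By $C_4$ we have $\mu=\nu$. So the continuous map $\phi_Q\circ\phi_P^{-1}$ preserves midpoints locally, and is therefore affine on $\phi_P(I_P\cap I_Q)$.

Every level has a neighborhood in $I$ that lies in some $I_P$. For an interior level this follows from Lemma 3.2. For an extreme level, take any plane that attains it.

We can therefore cover any compact subinterval of $I$ by finitely many overlapping intervals $I_P$, and rescale their functions $\phi_P$ in turn so that they agree. After normalizing at two fixed levels, the results for larger and larger subintervals are consistent. We obtain a continuous, strictly increasing $\phi$ on $I$ that is an affine function of $\phi_P$ on every $I_P$. The index $u=\phi\circ r$ is additive on every plane. The same covering and Proposition 2.7 give the uniqueness claim.

From now on we measure levels by $u$, so that windows refer to ordinary addition.

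*Small cubes.* Let $E$ be a minimal excluded set and put $h=2^{|E|-1}$. Consider an $E$-cube all of whose levels lie in one window. Let $p_1,\dots,p_h$ and $q_1,\dots,q_h$ be the levels of its vertices of the two parities, and suppose that $\sum p_i>\sum q_i$.

As long as some $p_j<q_j$, choose $i$ with $p_i>q_i$, and transfer the amount $\min(p_i-q_i,\,q_j-p_j)$ from $p_i$ to $p_j$. All values stay in the window. Each transfer creates a new equality $p_l=q_l$ and destroys none, and the $h$ equalities cannot all hold. After at most $h-1$ transfers we reach values $p^*_l\ge q_l$, with at least one strict inequality.

Begin with the two balanced lists given by the cube, the list with levels $p_l$ being the first. For each transfer, take a square whose diagonals carry the two new values and the two old values. Append the new diagonal to the first list and the old diagonal to the second.

The lists remain balanced and have length at most $3h-2\le m$. As multisets, the levels in the first list are the $p_l^*$ together with all the old values. The levels in the second are the $q_l$ together with all the old values. This violates $C_m$. Hence the alternating sum of $u$ on the cube is zero.

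*All cubes.* Renumber the attributes so that $E=\{1,\dots,e\}$, and fix the values outside $E$. We prove the following by induction on $j$:

> Given any sides $(x_i,y_i)$ for $i\le j$, every point of $D_{j+1}\times\dots\times D_e$ has a product neighborhood such that the alternating sum vanishes whenever the remaining sides lie in that neighborhood.

For $j=0$ this follows from the previous step and the continuity of $u$.

Assume it for $j$. Fix sides for $i\le j+1$ and a point $z\in D_{j+2}\times\dots\times D_e$. For each $s\in D_{j+1}$, the hypothesis gives an open neighborhood $U_s\times N_s$ of $(s,z)$. Since $D_{j+1}$ is connected, there is a finite chain from $x_{j+1}$ to $y_{j+1}$ in which consecutive points share some $U_s$. The alternating sum for the side $(x_{j+1},y_{j+1})$ is the total of those for the links of the chain. So the intersection of the finitely many $N_s$ involved is the required neighborhood of $z$.

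The case $j=e$ says that all the alternating sums vanish. By Proposition 2.4, $u$ is a representation. ∎

The number $k$ exceeds the size of the largest term by at most one. For the cliques of an incomplete graph $k=2$, and the axiom is $C_4$. For any structure of pairs that omits at least one pair, $C_{10}$ is enough. The growth with $k$ cannot be avoided.

**Proposition 3.7:** *Let $\mathcal Z$ have an excluded pair and a minimal excluded set $E$ of size $k\ge3$. Then some smooth increasing ranking satisfies $C_m$ for all $m<2^{k-1}$ but has no representation over $\mathcal Z$.*

**Proof:** Take the index $u=\sum_i x_i+\prod_{i\in E}x_i$. Given balanced lists of length $m<2^{k-1}$, let $\lambda$ be the difference of the counting measures of their projections on $E$. Every proper subset of $E$ lies in a member of $\mathcal Z$, so $\lambda$ sums to zero along every line.

A nonzero measure in $k$ coordinates with this property has at least $2^k$ points in its support. This follows by induction, since at least two of its slices in the last coordinate are nonzero. But $\lambda$ is supported on at most $2m$ points. Hence $\lambda=0$, the totals of $u$ on the two lists are equal, and $C_m$ holds.

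By minimality, $E$ does not contain the excluded pair, so $u$ is additive on every plane. By Theorems 3.4 and 3.6, any representation would be a positive affine function of $u$. This is impossible, because $u$ has nonzero alternating sums on $E$-cubes. ∎

### 3.2 Structures without a CA-independence

When no pair is excluded, one might hope to use a longer cancellation condition, or an axiom of some other form. To rule out both, we consider all *first-order sentences* about the ranking. Their variables range over the values of the attributes. Their atomic statements are equalities and comparisons $(x_1,\dots,x_n)\succeq(y_1,\dots,y_n)$. Each $C_m$ is such a sentence. So are the usual independence and solvability axioms, and any finite conjunction of these.

The obstruction is that an additive ranking has many pairwise representations. If $s$ is a sum of single-attribute terms, then both $s^2$ and $(s-1)^2$ decompose over pairs. We construct a ranking that is additive on a long middle region, with one end that calls for $s^2$ and another that calls for $(s-1)^2$. A sentence of bounded depth cannot measure the middle region well enough to detect the conflict.

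**Theorem 3.8:** *For every $n\ge3$ and every $q$, there are smooth increasing rankings $\succeq_0$ and $\succeq_1$ on $[0,1]^n$ such that:*

1. *$\succeq_0$ has a representation over the pairwise structure;*
2. *$\succeq_1$ has no representation over any structure;*
3. *the two rankings satisfy the same first-order sentences of quantifier depth at most $q$.*

**Proof:** Put $N=2^{q+1}+5$. We give the first attribute the domain $[2,N]$ for $\succeq_0$ and $[2,N+1]$ for $\succeq_1$. Each can be rescaled to $[0,1]$ afterwards. Write an outcome as $(x,y)$ with $y\in[0,1]^{n-1}$. Let $\bar y$ be the mean of the coordinates of $y$, and put $s=x+\bar y$.

Choose a nondecreasing $C^\infty$ function $A$ that equals $-1$ on $[2,3]$, equals $0$ on $[\frac72,N-\frac32]$, and equals $1$ on $[N-1,N]$. Define the two indices by

$$r_0(x,y)=\sqrt{s^2+A(x)},\qquad
r_1(x,y)=\begin{cases}r_0(x,y)&\text{if }x\le N-\frac32,\\[2pt] 1+r_0(x-1,y)&\text{if }x\ge\frac92.\end{cases}$$

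The two cases overlap on an interval, where both equal $s$. So $r_0$ and $r_1$ are smooth, and their first partial derivatives are positive. The function $r_0^2=s^2+A(x)$ decomposes over pairs, which proves part 1.

*Part 2.* Suppose that $\phi\circ r_1$ is a representation over some structure. It is continuous by Theorem 3.4, and its alternating sums on $V$-cubes vanish. There are three boxes on which $r_1$ depends only on $s$:

| Range of $x$ | Range of $s$ | Value of $r_1$ |
|---|---|---|
| $[2,3]$ | $[2,4]$ | $\sqrt{s^2-1}$ |
| $[\frac72,N-\frac12]$ | $[\frac72,N+\frac12]$ | $s$ |
| $[N,N+1]$ | $[N,N+2]$ | $1+\sqrt{(s-1)^2+1}$ |

On each box write $\phi\circ r_1=\psi(s)$. Use cubes whose sides have lengths $\epsilon,(n-1)\epsilon,\dots,(n-1)\epsilon$. They show that the $n$th differences of $\psi$ with step $\epsilon$ vanish near every interior point, for all small $\epsilon$. Hence the $n$th distributional derivative of $\psi$ is zero, and $\psi$ is a polynomial.

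The middle box shows that $\phi$ equals a polynomial $P$ on $[\frac72,N+\frac12]$. The levels of each of the other boxes overlap this interval, since

$$\sqrt{15}>\tfrac72\qquad\text{and}\qquad 1+\sqrt{(N-1)^2+1}<N+\tfrac12 .$$

So there are polynomials $Q$ and $R$ for which each of the identities

$$P(t)=Q\bigl(\sqrt{t^2+1}\bigr),\qquad P(1+t)=R\bigl(\sqrt{t^2-1}\bigr)$$

holds on some nondegenerate interval. Neither square root is a rational function, so the odd parts of $Q$ and $R$ are zero. Thus $P(t)$ and $P(1+t)$ are both even polynomials. It follows that

$$P(t+2)=P(-t)=P(t).$$

So $P$ is constant, although $\phi$ is strictly increasing. This proves part 2.

*Part 3.* We use the Ehrenfeucht–Fraïssé game [Ehr61]. In each of $q$ rounds, an opponent chooses an attribute value in either model, and we choose a value of the same attribute in the other. If we can always ensure that the resulting correspondence preserves equality and $\succeq$, then the models agree on all sentences of depth at most $q$.

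For $\frac72\le\alpha<\beta\le N-\frac32$, consider the bijection

$$\pi:[2,\alpha]\cup[\beta,N]\longrightarrow[2,\alpha]\cup[\beta+1,N+1]$$

that is the identity on the first interval and adds $1$ on the second. Extend it by the identity on the other attributes.

If $\beta-\alpha>1$, then $\pi$ preserves all comparisons. It leaves the index unchanged on outcomes with $x\le\alpha$, and adds $1$ to the index on outcomes with $x\ge\beta$. Outcomes of the first kind have index at most $\alpha+1$, and those of the second kind have index at least $\beta$. So in both models every outcome of the first kind is worse than every outcome of the second.

Start with $\alpha=\frac72$ and $\beta=N-\frac32$, and always reply using $\pi$ or its inverse. If the opponent's value $x$ is not yet covered, first extend $\pi$ as follows.

- If $x\in(\alpha,\beta)$ is chosen in the first model, move the nearer of $\alpha$ and $\beta$ to $x$.
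- If $x\in(\alpha,\beta+1)$ is chosen in the second, set $\alpha=x$ when $x\le(\alpha+\beta+1)/2$, and set $\beta=x-1$ otherwise.

Earlier replies are unaffected. In each round the quantity $\beta-\alpha+1$ keeps at least half of its value. It starts at $N-4>2^{q+1}$, so $\beta-\alpha>1$ throughout the game. ∎

The ranking $\succeq_1$ has a pairwise representation on each of the two overlapping boxes in its definition. So the passage from local to global representations, which is available for additive models [CW93], also fails here.

Combining our results gives the main theorem.

**Theorem 3.9:** *For any structure $\mathcal Z$, the following are equivalent:*

1. *Some pair of attributes is excluded; that is, $\mathcal Z$ entails a CA-independence.*
2. *There is an $m$ such that a regular ranking has a representation over $\mathcal Z$ iff it satisfies $C_m$.*
3. *There is a first-order sentence such that a smooth increasing ranking on $[0,1]^n$ has a representation over $\mathcal Z$ iff it satisfies that sentence.*
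4. *Any two representations over $\mathcal Z$ of a regular ranking differ by a positive affine transformation.*

**Proof:** Statement 1 implies 2 by Theorem 3.6. It implies 4 by the same theorem and the continuity assertion of Theorem 3.4. Statement 2 implies 3, because $C_m$ is a first-order sentence.

Suppose that 1 fails. Then $n\ge3$, and every function that decomposes over pairs decomposes over $\mathcal Z$. Given any sentence, apply Theorem 3.8 with $q$ equal to its depth. The sentence has the same truth value for a ranking that has a representation and for one that does not, so 3 fails. Also, $\sum_i x_i$ and $(\sum_i x_i)^2$ represent the same ranking on $[0,1]^n$, so 4 fails. ∎

## 4 Conclusions and Future Work

For regular rankings, generalized additive utility can be founded on comparisons of sure outcomes alone. The condition is the one in [BG95], with indifference between lotteries replaced by the absence of dominance.

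How this condition can be checked depends on one feature of the structure. If a single pair of attributes does not interact, every failure of the model shows up in a bounded number of comparisons, and the ranking determines a cardinal scale. If all pairs may interact, the shortest evidence of failure can be arbitrarily long, and the ranking need not determine utility differences. In that case a function fitted to sure outcomes requires further justification before its differences are interpreted.

Two questions remain. First, in Theorem 3.8 the range of one attribute is much larger than the combined range of the others. We do not know whether finitely many axioms suffice for every structure under the stronger assumption that each attribute can compensate for any change in the rest. Second, Theorem 3.4 shows that a representation is determined by its values on any interval of levels. We do not know whether the representations of a regular ranking always span a space of finite dimension.
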